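\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Bayesian Prophet via Prices:\\
A Short Proof of Constant Regret for Online Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vera and Banerjee proved that a re-solve-and-threshold policy, the Fluid Bayes
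Selector, has regret independent of the horizon and the budgets in Online
Packing with finitely many types. Their proof rests on the Mangasarian--Shiau
theorem, which says that the optimal solutions of a linear program are Lipschitz
in its right-hand side. We give a self-contained proof that uses nothing from
optimization beyond LP duality. When a decision loses value, the difference of
two optimal price vectors certifies that the demand forecast was far off. Only
the signs of this \emph{price certificate} matter, so finitely many certificates
serve all rewards, budgets and times. The proof applies to the same policy,
allows degenerate instances and correlated arrivals with quadratic tails, and
gives bounds in expectation and with high probability.
\end{abstract}

\begin{flushright}
\emph{``Price is what you pay; value is what you get.''}\\
--- Benjamin Graham, as quoted by Warren Buffett
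\end{flushright}

\section{Introduction}

An airline selling seats, or a data center renting machines, must answer each
request before it sees the next one. A natural way to do so is to plan the rest
of the horizon against a demand forecast, and to treat the current request as
the plan treats most requests of its type. Vera and Banerjee \cite{VB} call this
policy the \emph{Fluid Bayes Selector}. They show that it earns within a
constant of a prophet who knows all the requests in advance, however long the
horizon and however large the budgets.

Two steps of their analysis are short. The regret is a sum of one-period losses,
and forecasts of many arrivals are rarely far off. The difficulty lies in the
step that joins them: \emph{why does a costly decision require a badly wrong
forecast?}

The known answer comes from the sensitivity theory of linear programs. Starting
from the plan, one produces an optimal solution for the true demand that is
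close to the plan in every coordinate. This is the theorem of Mangasarian and
Shiau \cite[Theorem 2.4]{MS}, which is in turn derived from a Hoffman-type error
bound for systems of inequalities. We show that no such solution is needed. One
linear inequality suffices, and complementary slackness supplies it.

\subsection{Our Contributions}

The policy and the constant-regret theorem belong to \cite{VB}. Our contribution
is the proof, which is simpler in two ways.
\begin{enumerate}
\item \emph{Optimization}: One lemma (Lemma~\ref{lem:cert}), proved by
subtracting two price vectors, replaces the sensitivity theorem and the error
bound beneath it. It treats wrong acceptances and wrong rejections together, and
it also bounds the cost of a mistake.
\item \emph{Probability}: The expected regret is bounded by summing a series.
For multinomial arrivals, a fourth moment replaces the multinomial tail
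inequality cited in \cite{VB}.
\end{enumerate}

\paragraph{Organization of the paper:}
Section~\ref{sec:setting} describes the model. Section~\ref{sec:cert} contains
the whole deterministic argument. Section~\ref{sec:packing} takes expectations
and obtains the main theorem of \cite{VB}:

\begin{theorem}[Informal]
In Online Packing with finitely many types, if the arrival counts concentrate
around their means, then the regret of the Fluid Bayes Selector is bounded
independently of the horizon and the budgets, both in expectation and with high
probability.
\end{theorem}

Section~\ref{sec:alloc} extends the proof to Online Allocation. The appendices
compare constants with \cite{VB} and treat continuous time. The main proof does
not use them.

\subsection{Related Work}

\paragraph{Constant Regret in Online Packing:}
Jasin and Kumar \cite{JK} obtained constant regret under a non-degeneracy
condition. Arlotto and Gurvich \cite{AG} dispensed with it for the
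multi-secretary problem, and Bumpensanti and Wang \cite{BW} and Vera and
Banerjee \cite{VB} did so for many resources. The shortest route we know to the
theorem is that of \cite{VB}, as streamlined and extended in \cite{VBG,BF}. We
keep two of its ingredients. The telescoping identity \eqref{eq:telescope} is
the \emph{compensated coupling} of \cite{VB}, and writing it for an LP with one
column per action follows \cite{VBG}. Recent analyses of computationally cheaper
policies \cite{LWZ,LZ} still rely on the sensitivity of optimal solutions.

\paragraph{Analyses Based on Prices:}
Charging decisions at dual prices is standard. It has been combined with
non-degeneracy or growth conditions that keep the optimal prices stable
\cite{LY,Gupta}. For continuous rewards without such conditions,
\cite{JMZ,Zhang} return to the estimates of Mangasarian--Shiau and Hoffman. Our
two price vectors need be neither unique nor close to each other.

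\paragraph{Sensitivity of Linear Programs:}
That a large variable stays positive under a small perturbation is a familiar
consequence of proximity theorems \cite{Hoffman,CGST,MS}; see \cite{ENV} for a
survey. We claim only the direct argument for the form of it needed here.
Obtaining a uniform constant from finitely many sign patterns is a classical
device of that literature. Replacing a real vector by an integer vector with the
same signs is an idea used by Frank and Tardos \cite{FT}.

\section{Problem Setting and Overview of Results}\label{sec:setting}

As in \cite{VB}, the index $t=T,\ldots,1$ is the time to go. A prime denotes
transposition, $e_j$ is a unit vector, and $\N$ contains zero. We fix an
arbitrary norm $\norm{\cdot}$ on $\R^n$.

\subsection{The Online Packing Problem}

There are $d$ resources with initial budgets $B\in\N^d$, and $n$ types of
request. A request of type $j$ offers a reward $r_j\ge0$ and needs the resources
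in column $A_j$ of a matrix $A\in\N^{d\times n}$. At time $t$ the remaining
budget is $B^t$ and a request of type $\theta^t$ arrives. It is accepted or
rejected on the spot, and acceptance requires $A_{\theta^t}\le B^t$. Put
\[
\rmax=\max_j r_j,\qquad D=\max\{1,\norm{A_1}_1,\ldots,\norm{A_n}_1\}.
\]
For a binary matrix, $D\le d$.

\subsection{Arrival Processes}

Let $Z(t)=\sum_{s\le t}e_{\theta^s}$ count the last $t$ arrivals, and let
$\mu(t)=\E[Z(t)]$. Arrivals are \emph{multinomial} if the types are independent
with $\Pr[\theta^t=j]=p_j>0$. In general they may be correlated and
non-stationary, subject to the following condition from \cite{VB}.

\begin{definition}[All-Time Deviation]
The arrivals satisfy the All-Time Deviation bound with parameter $\kappa$ if,
for each type $j$, there are $c_j\ge0$ and $\tau_j\in\N$ with
\begin{equation}\label{eq:atd}
\Pr\Big[\norm{Z(t)-\mu(t)}\ge\frac{\mu_j(t)}{2\kappa}\Big]\le\frac{c_j}{t^2}
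\qquad\text{for all }t>\tau_j .
\end{equation}
\end{definition}

\subsection{The Offline Benchmark}

For a budget $b\ge0$ and a demand $z\ge0$, let
\[
V(b,z)=\max\{r'x: Ax\le b,\ 0\le x\le z\}.
\]
The regret $\reg$ is $V(B,Z(T))$ minus the reward the policy collects. A prophet
restricted to integer decisions earns at most $V(B,Z(T))$, so our bounds hold
against that prophet too.

\subsection{Overview of our Approach}

Suppose that the plan uses an action many times, and yet taking it once lowers
the value in hindsight. Subtract the prices of the plan from the hindsight
prices. The difference is nonnegative on everything the plan uses, nonpositive
on everything the prophet goes on to use, and positive on the action in
question. It therefore separates the forecast from the true demand, by a margin
that grows with the planned use of the action. Any vector with the same signs
does the same.

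\section{Price Certificates and the Bayes Selector}\label{sec:cert}

\subsection{Prices and Losses}

We write the LP with equality constraints. Let $H$ be the matrix with $d+n$ rows
and the following columns $H_k$, each with a reward $\rho_k$:
\[
\begin{array}{l|ccc}
 & \text{accept }j & \text{reject }j & \text{slack of resource }i\\ \hline
H_k & (A_j,e_j) & (0,e_j) & (e_i,0)\\
\rho_k & r_j & 0 & 0
\end{array}
\]
The accept and reject columns are the \emph{actions}. For $h=(b,z)\ge0$ the LP
is feasible and bounded, so duality gives
\begin{equation}\label{eq:lp}
V(h)=\max\{\rho'x: Hx=h,\ x\ge0\}
    =\min\{y'h: y'H_k\ge\rho_k\text{ for all }k\}.
\end{equation}
We call a feasible $x$ a \emph{plan} and a feasible $y$ a \emph{price}. Prices
are nonnegative, and the set of prices does not depend on $h$. If $x$ and $y$
are optimal for the same $h$, then $y'H_k=\rho_k$ whenever $x_k>0$
(complementary slackness).

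The \emph{loss} of an action $a$ at $h\ge H_a$ is
\[
\ell(h,a)=V(h)-\rho_a-V(h-H_a).
\]
Let a policy take action $a_t$ at time $t$, and put $h^t=(B^t,Z(t))$. Then
$h^{t-1}=h^t-H_{a_t}$ and $V(h^0)=0$, so
\begin{equation}\label{eq:telescope}
\reg=\sum_{t=1}^T\ell(h^t,a_t).
\end{equation}

\subsection{The Price Certificate}

The one-resource argument of \cite{VB} shows what to look for.

\begin{example}[Multi-Secretary]
Let $d=1$, $A_j=1$ for all $j$, and $r_1>\cdots>r_n>0$. Suppose the optimal plan
for $(b,\mu)$ accepts $X_j\ge1$ requests of type $j$. It serves the better types
first, so $X_j+\sum_{i<j}\mu_i\le b$. If accepting $j$ has a positive loss at an
integer point $(b,z)$, then the better types can fill the budget, so
$b\le\sum_{i<j}z_i$. Hence $X_j\le\sum_{i<j}(z_i-\mu_i)$. The planned quantity
is at most one of finitely many linear functions of the forecast error.
\end{example}

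The same is true for every matrix $A$.

\begin{lemma}[Price Certificate]\label{lem:cert}
There is a finite set $W\subset\Z^{d+n}$, depending only on $A$, such that the
following hold for every action $a$ and every integer vector $h\ge H_a$.
\begin{enumerate}
\item[(i)] $\ell(h,a)\le D\rmax$.
\item[(ii)] Let $X$ be an optimal plan for some $f\in\R^{d+n}_{\ge0}$, with
$X_a\ge1$. If $\ell(h,a)>0$, then $X_a\le w'(f-h)$ for some $w\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{pattern} of $v\in\R^{d+n}$ is the list of signs ($+$, $0$ or $-$) of
the numbers $v'H_k$. Every pattern that occurs is that of a rational vector,
hence of an integer one, because its zeros define a rational subspace and its
other signs are open conditions. Let $W$ consist of one integer vector for each
pattern that occurs.

Write $\ell=\ell(h,a)$ and $g=h-H_a$. Let $x$ be an optimal plan and $u$ an
optimal price for $g$. Since $V(h)\le u'h=V(g)+u'H_a$,
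\begin{equation}\label{eq:reduced}
\ell\le u'H_a-\rho_a .
\end{equation}

(i) Cap the resource entries of $u$ at $\rmax$ and the entry of each type $j$ at
$r_j$. The result is still a price, since a capped entry alone covers the reward
of any column that is nonzero in its row. It is still optimal, since $g\ge0$.
With this price, \eqref{eq:reduced} gives $\ell\le\norm{A_j}_1\rmax$ if $a$
accepts $j$, and $\ell\le r_j$ if $a$ rejects $j$.

(ii) Let $y$ be an optimal price for $f$, and put $v=u-y$. By complementary
slackness,
\begin{equation}\label{eq:signs}
v'H_k\ge0\ \text{ if }X_k>0,\qquad\qquad v'H_k\le0\ \text{ if }x_k>0 .
\end{equation}
Also $y'H_a=\rho_a$. So \eqref{eq:reduced} and $V(h)\le y'h$ give, respectively,
\[
v'H_a\ge\ell>0,\qquad\qquad v'g=V(g)+\rho_a-y'h\le-\ell<0 .
\]
Take $w\in W$ with the pattern of $v$. The sums $v'g=\sum_kx_k\,v'H_k$ and
$w'g=\sum_kx_k\,w'H_k$ have the same signs term by term, and no term is
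positive, so $w'g<0$. By integrality, $w'g\le-1$ and $w'H_a\ge1$. No term of
$w'f=\sum_kX_k\,w'H_k$ is negative, so $w'f\ge X_a\,w'H_a$. Therefore
\[
w'(f-h)=w'f-w'H_a-w'g\ \ge\ (X_a-1)\,w'H_a+1\ \ge\ X_a .\qedhere
\]
\end{proof}

Since $W$ is finite, we can fix $\kappa=\kappa(A)\ge1$, depending only on $A$
and the norm, such that
\begin{equation}\label{eq:kappa}
w'(0,z)\le\kappa\min\{\norm{z},\norm{z}_2\}
\qquad\text{for all }w\in W,\ z\in\R^n .
\end{equation}

\subsection{The Fluid Bayes Selector}

At time $t$ the policy of \cite[Algorithm 2]{VB} does the following.
\begin{enumerate}
\item Compute any optimal plan $X^t$ for the forecast $f^t=(B^t,\mu(t))$.
\item On seeing $\theta^t=j$, accept if the entry of $X^t$ for ``accept $j$'' is
at least $\mu_j(t)/2$ and $A_j\le B^t$. Otherwise reject.
\end{enumerate}

Suppose $\mu_j(t)\ge2$. The two entries of $X^t$ for type $j$ sum to $\mu_j(t)$,
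and an accept entry of at least $1$ implies $A_j\le B^t$. So the action taken
satisfies $X^t_{a_t}\ge\mu_j(t)/2\ge1$, and Lemma~\ref{lem:cert}(ii) applies
with $f^t-h^t=(0,\mu(t)-Z(t))$. The budget has cancelled. By \eqref{eq:kappa},
the loss at time $t$ can be positive only on the event
\[
Q_t=\{\mu_{\theta^t}(t)<2\}\ \cup\
\Big\{\min\{\norm{Z(t)-\mu(t)},\norm{Z(t)-\mu(t)}_2\}
      \ge\frac{\mu_{\theta^t}(t)}{2\kappa}\Big\},
\]
which depends on the arrivals alone. With \eqref{eq:telescope} and
Lemma~\ref{lem:cert}(i), on every sample path
\begin{equation}\label{eq:path}
\reg\le D\rmax\sum_{t=1}^T\mathbf 1_{Q_t}.
\end{equation}

\section{Regret Guarantees for Online Packing}\label{sec:packing}

\subsection{Expected Regret}

\begin{theorem}\label{thm:main}
Let $\kappa=\kappa(A)$. For all rewards, budgets and horizons, the Fluid Bayes
Selector satisfies $\E[\reg]\le D\rmax M$, where $M$ is independent of $T$ and
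$B$ and is given as follows.
\begin{enumerate}
\item For multinomial arrivals, $M=32\kappa^2\sum_j1/p_j$.
\item For arrivals satisfying \eqref{eq:atd},
$M=\sum_jp_j\big(c_j/2+\max\{\tau_j,\tilde\tau_j\}\big)$. Here $p_j$ bounds
$\Pr[\theta^t=j]$ for all $t$, and $\tilde\tau_j$ is any time with
$\mu_j(\tilde\tau_j)\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:path}, it suffices to bound $\sum_t\Pr[Q_t,\theta^t=j]$ by the
$j$-th term of $M$.

\emph{General arrivals.} Let $m_j=\max\{\tau_j,\tilde\tau_j\}$. For $t>m_j$ we
have $\mu_j(t)\ge2$, and \eqref{eq:atd} applies. Since
$2\le\mu_j(\tilde\tau_j)\le p_jm_j$,
\[
\sum_t\Pr[Q_t,\theta^t=j]\le p_jm_j+\sum_{t>m_j}\frac{c_j}{t^2}
\le p_jm_j+\frac{c_j}{m_j}\le p_j\Big(m_j+\frac{c_j}2\Big).
\]

\emph{Multinomial arrivals.} The vectors $\xi_s=e_{\theta^s}-p$ are independent
and centered, with $\norm{\xi_s}_2^2\le2$ and $\E\norm{\xi_s}_2^2\le1$. Write
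$Z(t)-\mu(t)=\xi_t+S$, where $S=\sum_{s<t}\xi_s$. In the expansion of
$\E[(S'S)^2]$, every term in which some index appears exactly once vanishes.
Hence
\[
\E\norm{S}_2^4\le2(t-1)+3(t-1)(t-2)\le3(t-1)^2 .
\]
Given $\theta^t=j$, the $L^4$ norm of $\norm{Z(t)-\mu(t)}_2$ is therefore at
most $\sqrt2+3^{1/4}\sqrt{t-1}\le2\sqrt t$. Put $\sigma_j=16\kappa^2/p_j^2$. For
$t>\sigma_j$ we have $\mu_j(t)=tp_j\ge2$, and Markov's inequality gives
\[
\Pr[Q_t\mid\theta^t=j]\le\frac{16t^2}{(tp_j/2\kappa)^4}=\frac{\sigma_j^2}{t^2}.
\]
Thus $\sum_t\Pr[Q_t,\theta^t=j]\le p_j\int_0^\infty\min\{1,\sigma_j^2/t^2\}\,dt
=2p_j\sigma_j=32\kappa^2/p_j$.
\end{proof}

\begin{remark}
This is Theorem 3 of \cite{VB}, which has $103$ in place of $32$, $2c_j$ in
place of $c_j/2$, and $d$ in place of $D$. The factor $d$ is derived there for
binary $A$ \cite[Example 3]{VB}, in which case $D\le d$. For other matrices our
bound is still $d\rmax$ times a constant independent of $T$ and $B$, and
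Appendix~\ref{app:D} shows that the formula of \cite{VB} must be adjusted. In
both papers $\kappa(A)$ comes from an existence statement, and ours may be the
larger. Appendix~\ref{app:kappa} shows that our argument also works for every
$\kappa$ above the best possible Lipschitz constant.
\end{remark}

The general Bayes Selector of \cite{VB} takes the feasible action whose
probability of a positive loss, given the history and the current type, is
estimated to be smallest. Its guarantee \cite[Corollary 4]{VB} follows at once.

\begin{corollary}
If the estimates at time $t$ are accurate to within $\Delta^t$, then the Bayes
Selector satisfies $\E[\reg]\le D\rmax(M+2\sum_t\Delta^t)$, with $M$ as in
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Whatever the current budget, the fluid rule offers a feasible action that can
lose only on $Q_t$. So the chosen action loses with probability at most
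$\Pr[Q_t]+2\Delta^t$. Now use \eqref{eq:telescope}, Lemma~\ref{lem:cert}(i) and
$\sum_t\Pr[Q_t]\le M$.
\end{proof}

\subsection{High-Probability Regret Bounds}

We next obtain the tail bounds of \cite[Proposition 3]{VB}.

\begin{proposition}\label{prop:tail}
The Fluid Bayes Selector satisfies the following for integers $N$.
\begin{enumerate}
\item For multinomial arrivals, let $\pmin=\min_jp_j$ and
$\gamma=\pmin^2/(2n\kappa^2)$. If $N\ge2/\pmin$, then
$\Pr[\reg>N\rmax]\le2ne^{-\gamma N}/\gamma$.
\item For arrivals satisfying \eqref{eq:atd}, if
$N\ge\max_j\max\{\tau_j,\tilde\tau_j\}$, then
$\Pr[\reg>N\rmax]\le\sum_jc_j/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
The losses at times $t\le N$ sum to at most $V(h^N)\le N\rmax$. Hence
$\Pr[\reg>N\rmax]\le\sum_{t>N}\Pr[Q_t]$. In the second case,
$\Pr[Q_t]\le\sum_jc_j/t^2$ for $t>N$. In the first, $Q_t$ forces some coordinate
of $Z(t)$ to deviate from its mean by at least $t\pmin/(2\kappa\sqrt n)$.
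Hoeffding's bound
$\Pr[|\mathrm{Bin}(t,q)-tq|\ge\varepsilon t]\le2e^{-2\varepsilon^2t}$ then gives
$\Pr[Q_t]\le2ne^{-\gamma t}$. Sum over $t>N$.
\end{proof}

\section{Regret Guarantees for Online Allocation}\label{sec:alloc}

Now let type $j$ have a menu of $K_j$ actions, one of which is rejection. Each
action consumes a bundle in $\N^d$ and earns a reward in $[0,\rmax]$. Its column
in $H$ is the bundle followed by $e_j$, and $V$ is defined by \eqref{eq:lp}. The
policy takes the action of the current type with the largest entry in $X^t$ if
it fits, and rejects otherwise. Let $\bar D$ be one plus the largest bundle
size. Online Matching is the case of single-unit bundles, where $\bar D=2$.

\begin{theorem}
There is a $\kappa$, depending only on the bundles and the norm, with the
following property. Suppose that \eqref{eq:atd} holds with $K_j\kappa$ in place
of $2\kappa$, that $\Pr[\theta^t=j]\le p_j$, and that
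$\mu_j(\tilde\tau_j)\ge K_j$. Then
\[
\E[\reg]\le\bar D\rmax\sum_jp_j\big(c_j/K_j+\max\{\tau_j,\tilde\tau_j\}\big).
\]
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:cert}(i), cap every entry of $u$ at $\rmax$ to get
$\ell\le\bar D\rmax$. Part (ii) and its proof are unchanged. If
$\mu_j(t)\ge K_j$, the largest entry for type $j$ is at least
$\mu_j(t)/K_j\ge1$, so its action fits. The rest is the general case of
Theorem~\ref{thm:main} with $K_j$ in place of $2$.
\end{proof}

This gives the constant-regret conclusions of Theorems 4 and 5 of \cite{VB}.
Those theorems are stated with the expression $\rmax\sum_jp_j(c_j+\tau_j)$,
which we do not claim.

\section{Conclusions}

Constant regret for the Fluid Bayes Selector follows from a telescoping sum,
complementary slackness, and the finiteness of the sign patterns of a fixed
matrix. The proof also shows why degeneracy does no harm. Optimal prices may
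jump when the demand changes, but the argument uses only the signs of the jump.

\appendix

\section{The Constants}

\subsection{An Explicit Value of \texorpdfstring{$\kappa$}{kappa}}
\label{app:kappa}

A \emph{basis} is an invertible matrix formed by $d+n$ columns of $H$. Let
$\kappa_0$ be the least number such that $w'(0,z)\le\kappa_0\norm z$ for all
$z$, whenever $w'$ is a row of an inverse basis that corresponds to an action.

Any Lipschitz constant for the optimal action counts, as a function of demand
and valid for every objective, is at least $\kappa_0$. Indeed, give reward $0$
to the columns of a basis $G$ and $-1$ to all others. For $h$ near $G\mathbf 1$
the unique optimal plan is then $G^{-1}h$.

\begin{proposition}
Part 2 of Theorem~\ref{thm:main} holds for every $\kappa>\kappa_0$, provided
that $\mu_j(\tilde\tau_j)\ge2\kappa/(\kappa-\kappa_0)$. For the Euclidean norm,
part 1 holds with $M=40\kappa_0^2\sum_j1/p_j$.
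\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem:cert}(ii), choose $w$ instead from the polyhedron
\[
\{w:\ w'H_a=1,\quad w'H_k\ge0\text{ if }v'H_k\ge0,\quad
w'H_k\le0\text{ if }v'H_k\le0\}.
\]
It contains $v/(v'H_a)$, and it contains no line because $H$ has full row rank.
So it has a vertex $w$. A vertex vanishes on $d+n-1$ columns that form a basis
together with $H_a$, so $w'$ is the row of the inverse basis that corresponds to
$a$. By \eqref{eq:signs}, $w'f\ge X_a$ and $w'g\le0$, whence
$X_a\le1+w'(f-h)$.

A positive loss on type $j$ with $\mu_j(t)\ge2\kappa/(\kappa-\kappa_0)$
therefore forces
\[
\norm{Z(t)-\mu(t)}\ge\frac{\mu_j(t)/2-1}{\kappa_0}\ge\frac{\mu_j(t)}{2\kappa},
\]
and part 2 follows as before. For part 1, note that $\kappa_0\ge1$ for the
Euclidean norm (take the identity basis). Repeat the earlier computation with
$\kappa=10\kappa_0/9$ and $\sigma_j=20\kappa_0^2/p_j^2$. This is valid because
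$\sigma_j\ge16\kappa^2/p_j^2$, and $t>\sigma_j$ gives
$\mu_j(t)\ge20=2\kappa/(\kappa-\kappa_0)$.
\end{proof}

The proposition has two limits, and the argument of \cite{VB} shares both.
First, part 2 excludes $\kappa=\kappa_0$. In \cite{VB}, the inequalities
$X_j\ge\mu_j/2$ and $|X_j-X_j^\star|\le\mu_j/2$ are used to infer
$X_j^\star\ge1$ for the hindsight solution $X^\star$. They give only
$X_j^\star\ge0$, so some slack is needed there too.

Second, restating part 1 in terms of the one-norm constant costs a factor of up
to $n$. This factor is absent from \cite{VB} because the bound
$\Pr[\norm{Z(t)-\mu(t)}_1>t\varepsilon]\le e^{-t\varepsilon^2/25}$ is quoted
there for $t\ge\varepsilon^2n/20$. In that range it fails, for instance for
uniform $p$, $t=n/2$ and $\varepsilon=1/2$. Devroye's inequality
\cite[Lemma 3]{Devroye} requires $t\ge20n/\varepsilon^2$, which restores the
factor.

\subsection{The Factor \texorpdfstring{$D$}{D}}\label{app:D}

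For non-binary $A$, the bound
$d\rmax\sum_jp_j(2c_j+\max\{\tau_j,\tilde\tau_j\})$ can fail however large
$\kappa\ge1$ is. Take $d=1$, $A=(9,1,0)$, $r=(1,1,0)$, the one-norm, an integer
$m\ge9$ and an even integer $K>80\kappa$. The budget is $B=mK/2+18m$. Arrivals
come in three phases, in this order:
\begin{enumerate}
\item $m$ blocks of $K$ periods, each with one request of type 1 in a uniformly
random position and type 3 elsewhere;
\item $18m$ periods, all of type 2 or all of type 3 according to a fair coin;
\item $mK$ periods in which types 2 and 3 alternate.
\end{enumerate}
The deviation $\norm{Z(t)-\mu(t)}_1$ is zero in the last phase, and at most
$18m+2<mK/(4\kappa)$ before it. So for $j=2,3$ we may take $c_j=0$, $p_j=1$ and
$\tau_j=\tilde\tau_j=4$. For type 1 take $c_1=0$, $p_1=1/K$ and
$\tau_1=\tilde\tau_1=T\le3mK$. The bound is then at most $3m+8$.

At each arrival of type 1 the remaining budget covers the whole forecast, so the
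policy accepts all $m$ of them and earns at most $B-8m$. With probability $1/2$
there are $B$ requests of type 2, and the prophet earns $B$. Hence
$\E[\reg]\ge4m>3m+8$.

\section{Poisson Arrivals}

Let the types arrive as independent Poisson processes, possibly time-varying,
with rates at most $\lambda_j$. Let $Z(s)$ count the arrivals with time to go at
most $s\in[0,T]$, and let $\mu(s)=\E[Z(s)]$. The argument of
Section~\ref{sec:cert} is pathwise, so \eqref{eq:path} holds with one term per
arrival.

By the Mecke formula \cite[Theorem 4.1]{LP}, the expected number of arrivals at
which an event occurs is the integral, against the rate, of its probability with
one arrival added. So the expected number of positive losses is at most
\[
\sum_j\lambda_j\int_0^T\Pr\Big[\mu_j(s)<2\ \text{ or }\
\norm{e_j+Z(s)-\mu(s)}\ge\frac{\mu_j(s)}{2\kappa}\Big]\,ds .
\]
Suppose that \eqref{eq:atd} holds at real times with parameter $2\kappa$, and
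choose $s_j\ge\tau_j$ with $\mu_j(s_j)\ge\max\{2,4\kappa\norm{e_j}\}$. For
$s>s_j$ the event in the integral forces
$\norm{Z(s)-\mu(s)}\ge\mu_j(s)/(4\kappa)$. Therefore
\[
\E[\reg]\le D\rmax\sum_j\lambda_j\,(s_j+c_j/s_j).
\]

For constant rates $\lambda_j>0$, Chernoff's bound makes these deviation
probabilities exponentially small in $s$, so the hypothesis always holds. The
regret then has an exponential tail as well. Put $s^*=N/(2\sum_j\lambda_j)$. As
in Proposition~\ref{prop:tail}, $\reg>N\rmax$ requires either a positive loss at
a time $s>s^*$ or more than $N$ arrivals in $[0,s^*]$. Both have probability
exponentially small in $N$.

\end{document}
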